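# Sharp Conditions for Inverse Reinforcement Learning of Absolutely Optimal Bayesian Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which costs are compatible with the actions of an optimal Bayesian stopping agent observed in several environments. The inverse reinforcement learning (IRL) theorem of Pattanayak and Krishnamurthy characterizes *relative* optimality, in which each observed strategy competes only with the other observed strategies. We give a necessary and sufficient condition for *absolute* optimality, that is, optimality among all stopping strategies for some observation process and some continue costs. The condition is a finite linear program. From any solution we construct an optimal agent with a constant continue cost, whose observations are i.i.d. given a finite refinement of the recorded state. The test is strictly stronger than the earlier one, already for sequential hypothesis testing in two environments. Finally, we prove three limits on exact tests. The set of compatible costs can be nonconvex, exact linear tests need exponential size, and no finite system of polynomial inequalities is exact if the observations must be i.i.d. given the recorded state itself.

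## 1. Introduction

A Bayesian stopping agent pays for observations of an unknown state until it decides to take a terminal action. It then pays a stopping cost that depends on the state and the action. Consider an inverse learner who watches such an agent in $M$ environments that differ only in their stopping costs. The learner records how often each action is taken in each state, but does not know how the observations are generated.

Pattanayak and Krishnamurthy (2023), henceforth PK, address this problem with two families of inequalities: No Improving Action Switches (NIAS) and No Improving Action Cycles (NIAC). Their main theorem shows that these characterize relative optimality. It also extends the fitted continue costs to a functional on all strategies. That functional need not be the expected running cost of any stopping problem. Two questions therefore remain:

1. Which datasets and costs come from an agent that solves an actual optimal stopping problem?
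2. How complicated must an exact test be?

### 1.1 Main results and their scope

**1. IRL for absolutely optimal stopping.** Theorem 2 answers the first question. It replaces NIAS and NIAC by a condition that we call *No Improving Dynamic Reassignment* (NIDR), and gives an equivalent linear program. Necessity holds for arbitrary observation processes and arbitrary nonnegative continue costs. Sufficiency is witnessed by an agent with finitely many states, conditionally i.i.d. observations and a constant continue cost. The state of this agent refines the state recorded by the learner.

**2. IRL for sequential hypothesis testing (SHT).** Theorem 4 gives explicit restrictions that NIAS and NIAC miss. It yields a closed-form exact test for two environments whose misclassification costs cross. An open set of datasets and costs passes all the inequalities of PK, although no optimal stopping agent generates it.

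**3. Limits on exact tests.** Theorem 5 addresses the second question. An exact test cannot be convex in the stopping costs. Linear tests need exponential size, and the decision problem is NP-hard. If the refinement of the state is forbidden, our test remains necessary and strictly stronger than that of PK, but it is no longer sufficient. We prove that in this case no finite algebraic test is both necessary and sufficient.

All proofs are in the appendices.

### 1.2 Identifiability. Why are NIAS and NIAC not enough?

Suppose that environment 1 penalizes a false alarm more than environment 2 does, and penalizes a miss less. Run both strategies on the same observations. If environment 1 raises an alarm and environment 2 does not, exchanging the verdicts lowers the total cost.

The exchange needs no knowledge of the future. When the first strategy stops, give its verdict to environment 2 if it is an alarm, and to environment 1 otherwise. Give the later verdict to the remaining environment. The total continue cost is unchanged, so optimality forces the offending sample paths to have probability zero.

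NIAC cannot detect this, because it exchanges strategies either on all sample paths or on none. NIDR allows every exchange that can be carried out as the strategies stop.

### 1.3 Context. Static and sequential revealed preference

NIAS is due to Caplin and Martin (2015), and NIAC to Caplin and Dean (2015). Together they characterize an agent who selects an experiment from a menu with arbitrary prices. A stopping agent has less freedom, since all its experiments are initial segments of one observation sequence. Theorem 2 identifies the observable consequences of this restriction. Appendix A reviews related work and the origins of our tools.

## 2. Identifying absolutely optimal stopping and reconstructing the agent

### 2.1 Bayesian stopping agents

Let $\mathcal X$ and $\mathcal A$ be finite sets of $X$ states and $A$ actions, and let $\pi_0$ be a prior with full support. An *agent* is a joint law of a state $x\sim\pi_0$, observations $y_0,y_1,\dots$ and nonnegative continue costs $c_0,c_1,\dots$. An independent uniform variable $U$ allows randomization. Put $\mathcal F_t=\sigma(U,y_0,\dots,y_t)$.

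A *strategy* $\mu=(\tau,a)$ consists of an almost surely finite stopping time and an $\mathcal F_\tau$-measurable action. For a stopping cost $s:\mathcal X\times\mathcal A\to\mathbb R$, its expected cost is

$$
J(\mu,s)=\mathbb E\,s(x,a)+C(\mu),\qquad C(\mu)=\mathbb E\sum_{t<\tau}c_t. \tag{1}
$$

As in Protocol 1 of PK, the first decision follows the first observation. We index that observation by $0$ and omit its cost, which all strategies share. Adding a constant to $s$ changes nothing, so we do not restrict its sign.

We name two subclasses after simple and composite hypotheses.

- A *simple i.i.d. agent* has observations that are i.i.d. given $x$, and costs $c_t=c_t(x)>0$. This is the agent of PK when the learner records its entire state.
- A *composite i.i.d. agent* has a finite-valued state $\theta$ of which $x$ is a function. Its observations take finitely many values and are i.i.d. given $\theta$, and $c_t\equiv c>0$. This is an agent of PK with state $\theta$, for which the learner records only the part $x$ that enters the stopping costs.

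In both subclasses the belief and the time form a sufficient statistic. Restricting strategies to functions of these, as PK do, leaves the optimal cost unchanged.

### 2.2 Absolute optimality in multiple environments

Environment $m\in\{1,\dots,M\}$ has stopping cost $s_m$. The dataset is $\mathcal D=(\pi_0,\{p_m(a|x)\})$, where $p_m(a|x)$ is the probability of action $a$ in state $x$. Write $s=(s_1,\dots,s_M)$ and $C=(C_1,\dots,C_M)$.

**Definition 1 (Rationalization).** An agent *rationalizes* $(\mathcal D,s,C)$ if it has strategies $\mu_m=(\tau_m,a_m)$ such that, for every $m$,

$$
J(\mu_m,s_m)=\inf_\mu J(\mu,s_m),\qquad \mathbb P(a_m=a\mid x)=p_m(a|x),\qquad C(\mu_m)=C_m.
$$

It rationalizes $(\mathcal D,s)$ if this holds for some $C$.

Define vectors in $\mathbb R^X$ by $P_{m,a}(x)=\pi_0(x)p_m(a|x)$ and $s_{m,a}(x)=s_m(x,a)$. With a prime on a vector denoting transposition, put

$$
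G_m=\sum_aP_{m,a}'s_{m,a},\qquad \tilde G_{n,m}=\sum_a\min_bP_{n,a}'s_{m,b}. \tag{2}
$$

In this notation, the inequalities of PK read

$$
\begin{aligned}
\text{NIAS: }&\ G_m\le\tilde G_{m,m}&&\text{for all }m,\\
\text{NIAC: }&\ \textstyle\sum_mG_m\le\sum_m\tilde G_{\sigma(m),m}&&\text{for all permutations }\sigma,\\
\text{SUMCOST: }&\ G_m+C_m\le\tilde G_{n,m}+C_n&&\text{for all }m,n.
\end{aligned}\tag{3}
$$

Zero costs satisfy (3) for every dataset. The content of an IRL test thus lies in the set of costs it admits, and we state our results for each candidate $s$.

### 2.3 IRL for absolutely optimal stopping. Main result

The conditions NIDR and STOP are defined directly after the theorem.

**Theorem 2 (IRL for absolutely optimal Bayesian stopping).** For every dataset $\mathcal D$, stopping costs $s$ and vector $C\in\mathbb R_+^M$, the following hold.

1. *Identifiability.* Some agent rationalizes $(\mathcal D,s,C)$ if and only if a composite i.i.d. agent does. The strategies of the latter can be taken to be deterministic, stationary functions of its belief.
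2. *Existence.* Some agent rationalizes $(\mathcal D,s)$ if and only if $\mathrm{NIDR}(\mathcal D,s)$ holds.
3. *Reconstruction.* Some agent rationalizes $(\mathcal D,s,C)$ if and only if the linear system $\mathrm{STOP}(\mathcal D,s,C)$ is feasible. Every solution yields an explicit composite i.i.d. agent that does so.

A *record* is a sequence $h=((m_1,a_1),\dots,(m_j,a_j))$ of environment–action pairs with distinct environments, of length $|h|=j\in\{0,\dots,M\}$. It lists the environments that have stopped, in order, with their actions. Let $\mathcal H$ be the set of records, and $\Omega$ the set of *complete* records, those of length $M$. Write $m\in h$ if $m$ occurs in $h$, write $\preceq$ for the prefix order, and let $\mathrm{ch}(h)$ be the set of extensions of $h$ by one pair.

For a probability mass function $q$ on $\mathcal X\times\Omega$, put $q_h(x)=\sum_{\omega\succeq h}q(x,\omega)$. Let $\mathcal Q$ be the nonempty polytope of those $q$ that satisfy

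$$
\sum_{h\text{ ending in }(m,a)}q_h=P_{m,a}\qquad\text{for all }m,a. \tag{4}
$$

A *plan* is an array $r(h,b)\ge0$ with $\sum_{h\preceq\omega}\sum_b r(h,b)=1$ for every $\omega\in\Omega$. It reads a record one pair at a time, and stops at $h$ with action $b$ with probability $r(h,b)$. Its probability of continuing past $h$, and its expected stopping cost in environment $m$, are

$$
\bar r(h)=1-\sum_{\tilde h\preceq h}\sum_b r(\tilde h,b),\qquad S_m(q,r)=\sum_{h,b}r(h,b)\,q_h's_{m,b}.
$$

A *dynamic reassignment* is a tuple of plans $(r_1,\dots,r_M)$ such that

$$
\sum_m\bar r_m(h)\le M-|h|\qquad\text{for all }h\notin\Omega. \tag{5}
$$

Thus, on average, it keeps no more environments running than the original strategies do.

**Definition 3 (NIDR and STOP).** $\mathrm{NIDR}(\mathcal D,s)$ holds if every dynamic reassignment satisfies

$$
\max_{q\in\mathcal Q}\sum_mS_m(q,r_m)\ \ge\ \sum_mG_m. \tag{6}
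$$

$\mathrm{STOP}(\mathcal D,s,C)$ asks for $q\in\mathcal Q$, numbers $k_h\ge0$ for $h\notin\Omega$, and real numbers $v_{m,h}$ such that, for every $m$,

$$
v_{m,h}\le q_h's_{m,b}\quad(h\in\mathcal H,\ b\in\mathcal A),\qquad
v_{m,h}\le k_h+\sum_{\tilde h\in\mathrm{ch}(h)}v_{m,\tilde h}\quad(h\notin\Omega), \tag{7}
$$

$$
\sum_{h:\,m\notin h}k_h=C_m,\qquad v_{m,\emptyset}\ge G_m+C_m. \tag{8}
$$

Here $k_h$ is the probability-weighted cost of waiting at $h$ for the next environment to stop. The inequalities (7) are Bellman inequalities.

### 2.4 Discussion of Theorem 2

**(i) Relation to PK.** Fix a permutation $\sigma$. Let $r_m$ stop when a pair $(\sigma(m),a)$ appears, and take an action $b$ that minimizes $P_{\sigma(m),a}'s_{m,b}$. These plans form a dynamic reassignment, and $S_m(q,r_m)=\tilde G_{\sigma(m),m}$ for all $q\in\mathcal Q$. So NIAS and NIAC are special cases of (6). By Lemma 6, the same plans show that STOP implies SUMCOST.

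**(ii) Sharp estimates and predictions.** The costs that pass the test are exactly those that some optimal agent could have. For fixed $\pi_0$ and $s$, STOP is jointly linear in $\{p_m\}$, $C$ and the auxiliary variables. Linear programming therefore gives sharp bounds on the continue costs, and on the action probabilities in an additional environment with known stopping cost.

**(iii) Tests of polynomial size.** STOP has $O((X+MA)\,M!\,A^M)$ variables and constraints. Imposing it only on each pair of environments, with a common vector $C$, gives a necessary condition of polynomial size. For $M\ge2$ this pairwise test implies (3), and by Section 3.2 it is strictly stronger.

**(iv) The unit of time.** The construction chooses the constant $c$, and delivers $c\,\mathbb E\tau_m=C_m$. If $c$ is also prescribed, we claim only necessity.

### 2.5 Outline of proof of Theorem 2

For necessity, we run all $M$ strategies on one sample path and keep only the resulting record. For sufficiency, we must reveal a random record at prescribed expected costs, using i.i.d. observations and a constant cost per step. We spread the record over many stages and encode stage $n$ so that it becomes readable exactly when $n$ distinct shares of a secret have been drawn. The delays are tuned so that the expected remaining cost of a wait never increases. This makes it unprofitable to abandon a wait partway. Finally, the numbers $k_h$ are the Lagrange multipliers of (5), which links STOP to NIDR.

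## 3. Example. IRL for sequential hypothesis testing

### 3.1 IRL for inverse SHT. Main result

Let $\mathcal X=\mathcal A=\{1,2\}$. Correct decisions cost nothing, while $s_m(1,2)=L_{m,1}>0$ and $s_m(2,1)=L_{m,2}>0$.

**Theorem 4 (IRL for absolutely optimal SHT).**

1. *Necessity.* If some agent rationalizes $(\mathcal D,s)$, then for all $m,n$,
$$
L_{m,1}<L_{n,1}\ \text{ and }\ L_{m,2}>L_{n,2}\quad\Longrightarrow\quad p_m(1|x)\le p_n(1|x)\ \text{ for }x=1,2. \tag{9}
$$
Moreover, if both error probabilities are strictly smaller in $n$ than in $m$, then $L_{n,1}\ge L_{m,1}$ and $L_{n,2}\ge L_{m,2}$.
2. *Existence.* Suppose $M=2$, $L_{1,1}<L_{2,1}$ and $L_{1,2}>L_{2,2}$. Then some agent rationalizes $(\mathcal D,s)$ if and only if NIAS, NIAC and (9) hold.

### 3.2 Numerical example. Costs that pass NIAS and NIAC but are impossible

Take the uniform prior and the following environments.

| Environment | $(L_{m,1},L_{m,2})$ | Error probability in each state | $C_m$ |
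|---|---|---|---|
| 1 | $(100,100)$ | $0.3$ | $2$ |
| 2 | $(200,80)$ | $0.1$ | $24$ |

Then $G_1=30$, $G_2=14$, $\tilde G_{2,1}=10$ and $\tilde G_{1,2}=40$. Every action switch is strictly harmful. NIAC reads $44<50$, and SUMCOST reads $32<34$ and $38<42$. The example therefore passes both the general test of PK and their SHT test with known continue costs.

However, $p_1(1|2)=0.3>0.1=p_2(1|2)$, which violates (9). Any dataset generated by an optimal agent with these stopping costs differs from this one by at least $0.1$ in some entry. All the inequalities are strict, so the discrepancy persists under small changes to the parameters in the table.

## 4. Complexity of exact IRL tests

Compared with (3), Theorem 2 gives up convexity in $s$, uses a large system, and refines the state. The next result shows that each of these is unavoidable.

**Theorem 5 (Limits on exact tests).**

1. *Nonconvexity.* For $M=A=2$ and $X=6$, there are a dataset and a line of stopping costs such that every point of the line satisfies NIAS and NIAC, while the rationalizable points form two disjoint closed half-lines.
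2. *Size.* For every $M\ge2$, with $A=2$ and $X=2M$, there are $\pi_0$ and $s$ such that any linear system whose solution set projects onto the set of rationalizable $\{p_m\}$ has at least $1.5^{M-1}$ inequalities. Deciding whether $(\mathcal D,s)$ is rationalizable is NP-hard.
3. *Simple agents.* For $X=M=2$ and $A=3$, the pairs $(\mathcal D,s)$ rationalized by simple i.i.d. agents cannot be characterized by a finite system of polynomial equations and inequalities, even with auxiliary real variables.

Parts 1 and 2 also hold if only simple i.i.d. agents are allowed.

For $A=2$ and $X=2M$, the worst-case size of the smallest exact linear test for Theorem 2 thus lies between $2^{\Omega(M)}$ and $2^{O(M\log M)}$.

## 5. Discussion and extensions

Absolute optimality can be tested exactly from finitely many environments, without knowledge of the observation process. Its additional content over relative optimality is the absence of improving exchanges made along the sample path.

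Two questions remain open. The first is whether an exact test runs in polynomial time when $X$ and $A$ are fixed. The second is whether rationalizability by simple i.i.d. agents can be decided to any prescribed accuracy, which Theorem 5 does not exclude.

## Appendix A. Context and perspective

*(a) Bayesian revealed preference.* The closest results are the main theorem of PK and the theorem of Caplin and Dean (2015) on which it rests. Both obtain information costs as multipliers of an assignment problem. We apply that idea to a sequential assignment problem, of the kind introduced by Derman, Lieberman and Ross (1972). Denti (2022) strengthens NIAC for a different model, that of posterior separable costs.

*(b) Unknown information.* Replacing signals by action recommendations is the revelation principle. Bergemann, Brooks and Morris (2022) and Doval et al. (2024) use joint recommendations to link static problems that share one information structure. De Oliveira and Lamba (2025) and Makris and Renou (2023) characterize behavior in one finite dynamic problem with known payoffs, and our plans resemble the deviation rules used there. In our problem the continue costs are unknown, the stopping times are unobserved and unbounded, and one process must serve several environments.

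*(c) Sequential sampling.* Morris and Strack (2019) and Li and Liu (2026) derive the information costs induced by given sampling technologies. Fudenberg et al. (2020) test the drift-diffusion model using decision times. Monotonicity properties like (9) are familiar comparative statics; see Gonçalves (2022). The contribution of Section 3 is that (3) does not imply (9), and that adding (9) gives an exact test in the stated case.

*(d) Tools.* The encoding in Appendix B.3 is the scheme of Shamir (1979). Secret sharing has been used to build information structures by He, Sandomirskiy and Tamuz (2021). Part 2 of Theorem 5 reduces to known results on the correlation polytope, for which the first exponential size bound is due to Fiorini et al. (2015).

## Appendix B. Proof of Theorem 2

### B.1 Plans and Bellman inequalities

For fixed $q$ and $k$, put $J_m(r)=S_m(q,r)+\sum_{h\notin\Omega}\bar r(h)k_h$.

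**Lemma 6.** The largest value of $v_{m,\emptyset}$ subject to (7) equals $\min_rJ_m(r)$. The minimum is attained by a plan with entries in $\{0,1\}$.

*Proof.* For a plan $r$, let $\rho(h)=\bar r(h)+\sum_br(h,b)$. Then $\rho(\emptyset)=1$, $\rho(\tilde h)=\bar r(h)$ for $\tilde h\in\mathrm{ch}(h)$, and $\bar r=0$ on $\Omega$. By (7),

$$
\rho(h)v_{m,h}\le\sum_br(h,b)\,q_h's_{m,b}+\bar r(h)k_h+\sum_{\tilde h\in\mathrm{ch}(h)}\rho(\tilde h)v_{m,\tilde h},
$$

where the last two terms are absent on $\Omega$. Summing over $h$ gives $v_{m,\emptyset}\le J_m(r)$.

For equality, define $v_{m,h}$ backward as the smallest of its upper bounds in (7). Stop at the first $h$ at which $v_{m,h}=q_h's_{m,b}$ for some $b$, and take that action. ∎

### B.2 Necessity of STOP

Suppose an agent rationalizes $(\mathcal D,s,C)$ with strategies $(\tau_m,a_m)$. Order the environments by increasing $\tau_m$, breaking ties by index. Let $\omega$ be the resulting complete record, and $\omega^j$ its prefix of length $j$. Let $T_1\le\dots\le T_M$ be the ordered stopping times, and put $T_0=0$.

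At time $t$, the environments with $\tau_m\le t$ are known, together with their stopping times and actions. Hence $T_j$ is a stopping time and $\omega^j$ is $\mathcal F_{T_j}$-measurable.

Let $q$ be the law of $(x,\omega)$, so that $q\in\mathcal Q$. For $|h|=j<M$, put

$$
k_h=\mathbb E\Big[\mathbf 1\{\omega^j=h\}\sum_{T_j\le t<T_{j+1}}c_t\Big].
$$

If $m$ occupies position $j$ of $\omega$, then $\tau_m=T_j$, and the prefixes that omit $m$ are $\omega^0,\dots,\omega^{j-1}$. Thus $\sum_{h:\,m\notin h}k_h=C_m$. In particular, every $k_h$ is finite.

Now take a plan $r$ with entries in $\{0,1\}$. It stops at a prefix $\omega^\nu$ with an action $b$. The event $\{\nu=j\}$, and the action on that event, are determined by $\omega^j$. So $(T_\nu,b)$ is a strategy, and its cost in environment $m$ is $J_m(r)$. Optimality gives $J_m(r)\ge G_m+C_m$. Lemma 6 now supplies $v$ satisfying (7) and (8).

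### B.3 Sufficiency of STOP

Let $(q,k,v)$ solve STOP. We construct a composite i.i.d. agent in five steps.

*Step 1. Conditional values.* Draw $(x,\omega)\sim q$, and consider only records with $|q_h|:=\sum_xq_h(x)>0$. Let $\mathbb E_h$ denote expectation given $h\preceq\omega$, and put $g_m(h)=\min_b\mathbb E_hs_m(x,b)$. Set $V_m=g_m$ on $\Omega$. For $h\notin\Omega$, define backward

$$
\kappa(h)=\frac{k_h}{|q_h|},\qquad W_m(h)=\mathbb E_hV_m(\omega^{|h|+1}),\qquad V_m(h)=\min\{g_m(h),\ \kappa(h)+W_m(h)\}.
$$

By (7), $v_{m,h}\le0$ when $q_h=0$. Backward induction then gives $v_{m,h}\le|q_h|V_m(h)$ for all other $h$. Hence

$$
V_m(\emptyset)\ge G_m+C_m. \tag{10}
$$

We have $W_m(h)\le\mathbb E_hg_m(\omega^{|h|+1})\le g_m(h)$. So $V_m(h)=W_m(h)$ whenever $\kappa(h)=0$.

Call $h$ a *station* if it is complete or $\kappa(h)>0$. Let $h^0$ be the first station among the prefixes of $\omega$. For an incomplete station $h\preceq\omega$, let $h^+$ be the next one. Since $V_m=W_m$ at the prefixes that are skipped, iterated conditioning gives

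$$
\mathbb EV_m(h^0)=V_m(\emptyset),\qquad \mathbb E_hV_m(h^+)=W_m(h). \tag{11}
$$

*Step 2. Spreading the record over stages.* Choose $c>0$ and an integer $K\ge1$ such that $2c\le\kappa(h)\le Kc$ at every incomplete station. Put $T=MK+2$. Choose a finite field $\mathbb F$ with $N+1$ elements, where $N\ge\max\{2T,|\mathcal H|\}$. Define

$$
d_n=\frac{cN}{N-n}\in[c,2c],\qquad 1\le n\le T.
$$

For an incomplete station $h$, put $n_h=(|h|+1)K+1\le T-1$ and

$$
R(h,n)=\min\Big\{\kappa(h),\ \sum_{i=n}^{n_h-1}d_i\Big\},\qquad 1\le n\le n_h.
$$

This is nonincreasing in $n$. It equals $\kappa(h)$ for $n\le|h|K+1$, and it vanishes at $n_h$. For $n<n_h$ we have $d_n\le R(h,n)\le d_n+R(h,n+1)$. There are therefore $\gamma(h,n)\in[0,1]$, with $\gamma(h,n_h-1)=0$, such that

$$
R(h,n)=d_n+\gamma(h,n)R(h,n+1). \tag{12}
$$

Define stations $Z_1,\dots,Z_T$, starting from $Z_1=h^0$. If $Z_n$ is complete, put $Z_{n+1}=Z_n$. If $Z_n=h$ is incomplete, use fresh randomness to set $Z_{n+1}=h$ with probability $\gamma(h,n)$, and $Z_{n+1}=h^+$ otherwise.

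By induction, a station $h\preceq\omega$ is entered by stage $|h|K+1$. If it is incomplete, it is left by stage $n_h\le|h^+|K+1$. Thus the process is well defined, $R=\kappa$ on entry to each incomplete station, and $Z_{T-1}=Z_T=\omega$.

Consider a possible path $Z_1,\dots,Z_n$ that ends at $h$. Its probability given $(x,\omega)$ is $\mathbf 1\{h\preceq\omega\}$ times a factor that depends only on the path. Consequently, given this path, $(x,\omega)$ has law $q$ conditioned on $h\preceq\omega$.

*Step 3. Making the observations i.i.d.* Identify $\mathcal H$ with a subset of $\mathbb F$. Given $(x,Z_1,\dots,Z_T)$, draw independent polynomials $f_1,\dots,f_T$ over $\mathbb F$, with $f_i$ uniform among those of degree at most $i-1$ that satisfy $f_i(0)=Z_i$. Let $u_0,u_1,\dots$ be independent of these variables and i.i.d. uniform on $\mathbb F\setminus\{0\}$. Define

$$
\theta=(x,f_1,\dots,f_T),\qquad y_t=(u_t,f_1(u_t),\dots,f_T(u_t)),\qquad c_t=c.
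$$

This is a composite i.i.d. agent.

Let $N_t$ be the number of distinct values among $u_0,\dots,u_t$, capped at $T$. Fix $u_0,\dots,u_t$ with $N_t=n$. For $i\le n$, interpolation recovers $f_i$ and hence $Z_i$. For $i>n$, the $n$ observed values of $f_i$ are uniform on $\mathbb F^n$, whatever $Z_i$ is.

So the observations determine $Z_1,\dots,Z_n$, and their law given $(x,Z_1,\dots,Z_T)$ depends only on $Z_1,\dots,Z_n$. The posterior of $(x,Z_1,\dots,Z_T)$ given $\mathcal F_t$ is therefore its posterior given $Z_1,\dots,Z_n$.

Put $H_t=Z_{N_t}$, which is $\mathcal F_t$-measurable. By Step 2,

$$
\min_b\mathbb E[s_m(x,b)\mid\mathcal F_t]=g_m(H_t). \tag{13}
$$

Suppose $(H_t,N_t)=(h,n)$ with $h$ incomplete. The point $u_{t+1}$ is new with probability $(N-n)/N=c/d_n$. Given $\mathcal F_t$, the pair $(H_{t+1},N_{t+1})$ thus equals

- $(h,n)$ with probability $1-c/d_n$;
- $(h,n+1)$ with probability $\gamma(h,n)c/d_n$;
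- $(h^+,n+1)$ otherwise, where $h^+$ has its conditional law given $h\preceq\omega$.

Put $R_t=R(H_t,N_t)$. Put $\hat R_t=R(H_t,N_{t+1})$ if $H_{t+1}=H_t$, and $\hat R_t=0$ otherwise. While $H_t$ is incomplete, monotonicity of $R$ and (12) give

$$
0\le\hat R_t\le R_t,\qquad \mathbb E[R_t-\hat R_t\mid\mathcal F_t]=c. \tag{14}
$$

*Step 4. A lower bound for every strategy.* Fix $m$, and let $\phi_h(z)=\min\{g_m(h),z+W_m(h)\}$. This function is nondecreasing and 1-Lipschitz, with $\phi_h(0)=W_m(h)$ and $\phi_h(\kappa(h))=V_m(h)$.

Put $Y_t=\phi_{H_t}(R_t)$ if $H_t$ is incomplete, and $Y_t=g_m(H_t)$ otherwise. At time $0$, and whenever a new station is entered, $Y_t=V_m(H_t)$. If $H_t=h$ is incomplete, (11) and (14) yield

$$
\mathbb E[Y_{t+1}\mid\mathcal F_t]=\mathbb E[\phi_h(\hat R_t)\mid\mathcal F_t]\ \ge\ \phi_h(R_t)-\mathbb E[R_t-\hat R_t\mid\mathcal F_t]=Y_t-c.
$$

If $H_t$ is complete, then $Y_{t+1}=Y_t$. So $Y_t+ct$ is a submartingale, and $Y$ is bounded.

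Let $\mu=(\tau,a)$ be any strategy. Apply optional stopping at $\tau\wedge t$ and let $t\to\infty$. Using (13), the bound $Y_t\le g_m(H_t)$, (11) and (10), we obtain

$$
J(\mu,s_m)\ge\mathbb E[Y_\tau+c\tau]\ge\mathbb EY_0=V_m(\emptyset)\ge G_m+C_m. \tag{15}
$$

*Step 5. Strategies that attain the bound.* Let $\mu_m$ stop at the first $t$ with $m\in H_t$, and take the action paired with $m$. This time $\tau_m$ is almost surely finite, because $N_t$ eventually reaches $T$. By (4), $\mu_m$ generates $p_m$ and has expected stopping cost $G_m$.

During a visit to an incomplete station $h$, the differences $R_t-\hat R_t$ sum to $\kappa(h)$. By (14),

$$
c\,\mathbb E\sum_t\mathbf 1\{H_t=h\}=\mathbb E\sum_t\mathbf 1\{H_t=h\}(R_t-\hat R_t)=|q_h|\kappa(h)=k_h.
$$

Summing over the stations that omit $m$ gives $c\,\mathbb E\tau_m\le C_m$. By (15), equality holds and $\mu_m$ is optimal.

It remains to see that $H_t$ is a fixed function of the belief about $\theta$. Let $\ell$ be the number of nonzero $u$ for which $f_T(u)$ is almost surely constant under this belief. The values of $f_T$ at any $T-1$ distinct nonzero points are jointly uniform, and independent of $x$ and the other polynomials. So $\ell=N_t$ if $N_t\le T-2$, and $\ell\ge T-1$ otherwise. In both cases $H_t=f_{\min\{\ell,T-1\}}(0)$, a value that is known with certainty under the belief.

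Together with Appendix B.2, this proves parts 1 and 3.

### B.4 Equivalence of NIDR and STOP

Suppose STOP is feasible for some $C$, and let $(r_m)$ be a dynamic reassignment. By (8), Lemma 6 and (5),

$$
\sum_m(G_m+C_m)\le\sum_mJ_m(r_m)\le\sum_mS_m(q,r_m)+\sum_{h\notin\Omega}(M-|h|)k_h.
$$

The last sum equals $\sum_mC_m$ by (8). This proves (6).

Conversely, assume NIDR. The function $\sum_mS_m(q,r_m)$ is bilinear on the product of $\mathcal Q$ and the polytope of dynamic reassignments. By the minimax theorem, a single $q\in\mathcal Q$ satisfies $\sum_mS_m(q,r_m)\ge\sum_mG_m$ for all dynamic reassignments.

Let $r_m^\circ$ stop when a pair $(m,a)$ appears, and take action $a$. Then $\bar r_m^\circ(h)=\mathbf 1\{m\notin h\}$ and $S_m(q,r_m^\circ)=G_m$. So $(r_m^\circ)$ minimizes $\sum_mS_m(q,r_m)$ subject to (5).

By linear programming duality, there are multipliers $k_h\ge0$ for (5) such that $(r_m^\circ)$ minimizes the Lagrangian over all tuples of plans. Up to a constant, the Lagrangian is $\sum_mJ_m(r_m)$. Hence each $r_m^\circ$ minimizes $J_m$.

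Put $C_m=\sum_{h:\,m\notin h}k_h$. Then $\min_rJ_m(r)=G_m+C_m$, and Lemma 6 gives a solution of STOP. Part 2 now follows from part 3. ∎

## Appendix C. Proof of Theorem 4

When $\mathcal A=\{1,2\}$, write $\delta_m=s_{m,1}-s_{m,2}$. At an unnormalized belief $z\in\mathbb R^X_+$, action 1 is optimal exactly when $\delta_m'z\le0$. The following lemma holds for any number of states.

**Lemma 7.** Let $(\tau_m,a_m)$ and $(\tau_n,a_n)$ be optimal strategies of one agent in environments $m\ne n$. Let $e\in\mathbb R_+^X$ have entries $e(i)=\mathbb P(x=i,\ a_m=1,\ a_n=2)$. Then $(\delta_m-\delta_n)'e\le0$.

*Proof.* Order the two verdicts by time, with that of $m$ first in a tie. If the first verdict is 2, environment $m$ stops and takes it. If it is 1, environment $n$ does so. The other environment waits for the second verdict and takes that.

This defines two strategies. On each path their stopping times are $\tau_m$ and $\tau_n$ in some order, so the total continue cost is unchanged. Their actions are $\max\{a_m,a_n\}$ in $m$ and $\min\{a_m,a_n\}$ in $n$. The total stopping cost therefore changes by $(\delta_n-\delta_m)'e$, which is nonnegative by optimality. ∎

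*Part 1.* In SHT, $\delta_m=(-L_{m,1},L_{m,2})$. Under the hypothesis of (9), both entries of $\delta_m-\delta_n$ are positive. Lemma 7 forces $e=0$, which proves (9).

Let $\varepsilon_m(x)=\pi_0(x)p_m(3-x|x)$ and $L_m=(L_{m,1},L_{m,2})$. Suppose $\varepsilon_n<\varepsilon_m$ in both entries. Then $p_m(1|\cdot)$ and $p_n(1|\cdot)$ are incomparable, so (9) implies $L_n\ge L_m$ or $L_n\le L_m$. Exchanging the two strategies gives $(L_n-L_m)'(\varepsilon_n-\varepsilon_m)\le0$. This excludes the second case unless $L_n=L_m$.

*Part 2.* Necessity follows from part 1 and Section 2.4(i). For sufficiency, put

$$
u=P_{1,1},\qquad d=P_{2,1}-P_{1,1},\qquad w=P_{2,2}.
$$

These vectors sum to $\pi_0$, and $d\ge0$ by (9). Regard them as the joint law of $x$ and a signal with values labelled $u,d,w$. The data are reproduced if environment 1 takes action 1 only on $u$, and environment 2 takes action 2 only on $w$. NIAS and $\delta_1\ge\delta_2$ give

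$$
\delta_2'u\le\delta_1'u\le0,\qquad \delta_1'w\ge\delta_2'w\ge0,\qquad \delta_1'(d+w)\ge0.
$$

If $\delta_2'd\le0\le\delta_1'd$, let $y_0$ reveal the signal, let later observations be uninformative, and put $c_t\equiv1$. Stopping at once with the required actions is optimal.

Suppose next that $k:=-\delta_1'd>0$. We have $\tilde G_{2,1}\le G_1+\delta_1'd$, by copying the action of environment 2. We also have $\tilde G_{1,2}\le G_2+\delta_2'w$, by always taking action 1. So NIAC gives $\delta_2'w\ge k$.

Let $y_0$ reveal whether the signal is $u$, let $y_1$ reveal the signal, and let later observations be uninformative. Put $c_t\equiv k/\sum_x(d(x)+w(x))$. On $u$, it is optimal in both environments to stop at once with action 1. On the complement, observing $y_1$ has probability-weighted cost $k$.

- In environment 1 it saves exactly $k$, so stopping at once with action 2 is optimal.
- In environment 2 it saves $\min\{-\delta_2'd,\ \delta_2'w\}\ge k$. So it is optimal to continue, and then to take action 1 on $d$ and action 2 on $w$.

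The remaining case is $\delta_2'd>0$. Interchanging both the actions and the environments replaces $(\delta_1,\delta_2,u,d,w)$ by $(-\delta_2,-\delta_1,w,d,u)$, and reduces it to the previous case. ∎

## Appendix D. Proof of Theorem 5

We use the following fact twice. Any signal about $x$ can serve as the observation of a simple i.i.d. agent. If the continue cost exceeds the range of the stopping costs, it is then optimal to stop at time $0$.

### D.1 Nonconvexity

Take the uniform prior on six states, with

$$
p_1(1|\cdot)=(1,0,1,0,\tfrac12,\tfrac12),\qquad p_2(1|\cdot)=(0,1,1,0,\tfrac12,\tfrac12).
$$

For $\lambda\in\mathbb R$, let $s_{m,2}=0$ and $s_{m,1}=\delta_m$, where

$$
\delta_1=(1,2,-3,3,\lambda,-\lambda),\qquad \delta_2=(0,0,-1,1,0,0).
$$

Apply Lemma 7 with $(m,n)=(1,2)$. The data force $6e=(1,0,0,0,e_5,e_6)$ with $e_5,e_6\in[0,\frac12]$. Rationalizability thus requires $1+\lambda(e_5-e_6)\le0$, and hence $|\lambda|\ge2$.

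Conversely, if $|\lambda|\ge2$, choose $e_5,e_6\in[0,\frac12]$ with $\lambda(e_5-e_6)=-1$. Let the signal be a pair of recommended actions. In states $1,2,3,4$ it is $(1,2),(2,1),(1,1),(2,2)$, respectively. In state $x\in\{5,6\}$, each unequal pair has probability $e_x$ and each equal pair has probability $\frac12-e_x$.

The recommendations have laws $p_1$ and $p_2$. At the signals $(1,1),(1,2),(2,1),(2,2)$, the probability-weighted values of $6\delta_1$ are $-2,0,1,4$, and those of $6\delta_2$ are $-1,0,0,1$. Both recommendations are therefore optimal.

Finally, each $P_{n,a}$ has equal entries in states 5 and 6, so the quantities (2) do not depend on $\lambda$. NIAS and NIAC hold at $\lambda=2$, and hence for all $\lambda$. ∎

### D.2 Size

Let $\mathrm{COR}(n)=\mathrm{conv}\{bb':b\in\{0,1\}^n\}$. We use two published results.

- Every linear system whose solution set projects onto $\mathrm{COR}(n)$ has at least $1.5^n$ inequalities (Kaibel and Weltge, 2015).
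- Deciding membership in $\mathrm{COR}(n)$ is NP-hard (Pitowsky, 1991).

The substitution $b_i=(1-z_iz_M)/2$ induces an affine isomorphism between $\mathrm{COR}(M-1)$ and

$$
\mathcal K_M=\mathrm{conv}\{zz':z\in\{\pm1\}^M\}.
$$

Let $x=(i,\xi)$ be uniform on $\{1,\dots,M\}\times\{\pm1\}$, and let $\mathcal A=\{\pm1\}$. For a symmetric matrix $\Gamma$ with unit diagonal and entries in $[-1,1]$, define

$$
s_m(x,+1)=\mathbf 1\{i=m\},\qquad s_m(x,-1)=\frac1M,\qquad p_m(a\mid i,\xi)=\frac{1+a\xi\Gamma_{im}}2.
$$

We claim that this instance is rationalizable exactly when $\Gamma\in\mathcal K_M$.

Suppose $\Gamma=\mathbb E\,zz'$ for a random sign vector $z$. After multiplying $z$ by an independent fair sign, we may assume that its law is symmetric. Draw $i$ uniformly and independently of $z$, put $x=(i,z_i)$, and use $z$ as the signal. Since $\mathbb P(i=m\mid z)=1/M$, both actions are optimal. The choice $a_m=z_m$ generates $p_m$.

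Conversely, suppose some agent rationalizes the instance. In the data, $a_m$ is independent of $i$, so $G_m=1/M$. Stopping at once with action $-1$ also costs $1/M$, so $C_m=0$ for every $m$. Waiting until $\max_n\tau_n$ therefore costs nothing, and it reveals $z=(a_1,\dots,a_M)$. Optimality in environment $m$ gives

$$
\mathbb E\min\{\mathbb P(i=m\mid z),\ 1/M\}\ge1/M.
$$

So $\mathbb P(i=m\mid z)\ge1/M$ almost surely for every $m$. These probabilities sum to one, and hence $i$ is independent of $z$. The unit diagonal forces $\xi=z_i$ almost surely. Thus

$$
\Gamma_{nm}=\mathbb E[\xi z_m\mid i=n]=\mathbb E[z_nz_m],
$$

which proves the claim.

The map from $\Gamma$ to $\{p_m\}$ is affine. Substituting it into an exact linear test gives a linear system for $\mathcal K_M$ with no additional inequalities. The same map reduces membership in $\mathcal K_M$ to rationalizability, since matrices with an entry outside $[-1,1]$ can be rejected at once. Both assertions follow. ∎

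### D.3 Simple agents

Take two equally likely states. For $\beta\in(0,\frac12]$, put $L=2+1/\beta$, and use the following cost vectors.

| | $s_{m,1}$ | $s_{m,2}$ | $s_{m,3}$ |
|---|---|---|---|
| $m=1$ | $(0,2)$ | $(1,0)$ | $(2,2)$ |
| $m=2$ | $(0,L)$ | $(L,0)$ | $(-1,\ L+1/\beta)$ |

In state 1, both environments always take action 1. In state 2, they take action 1 with probabilities $p_1(1|2)=\frac12$ and $p_2(1|2)=\beta$, and action 2 otherwise. We show that a simple i.i.d. agent rationalizes this instance exactly when $\beta=2^{-j}$ for an integer $j\ge1$.

*Necessity.* Let $B_x$ be the law of an observation in state $x$. Let $\Lambda$ be the density, with respect to $B_1$, of the absolutely continuous part of $B_2$. The posterior odds of state 2 at time $t$ are $\Lambda_t=\prod_{l\le t}\Lambda(y_l)$, unless an observation from the singular part has revealed state 2.

An optimal strategy almost surely takes an action that minimizes the posterior stopping cost. So it does not take action 1 once state 2 is revealed. Since $p_m(1|1)=1$, a change of measure on each event $\{\tau_m=t\}$ gives

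$$
p_m(1|2)=\mathbb E[\Lambda_{\tau_m}\mid x=1]. \tag{16}
$$

In environment 1, $G_1=\frac12$, which is also the cost of taking action 2 at once. So $C_1=0$, and positivity of the continue costs forces $\tau_1=0$. Action 1 is as good as action 2 only if $\Lambda_0\le\frac12$. By (16), $\Lambda=\frac12$ holds $B_1$-almost surely. Hence $\Lambda_t=2^{-(t+1)}$ in state 1.

In environment 2, action 1 is as good as action 3 only if $\Lambda_{\tau_2}\ge\beta$. By (16), $\Lambda_{\tau_2}=\beta$ almost surely in state 1. Thus $\beta=2^{-j}$ for some $j\ge1$.

*Sufficiency.* Let $\beta=2^{-j}$ and $c_t\equiv1$. Let each observation be $0$ in state 1, and uniform on $\{0,1\}$ in state 2.

In environment 1, stopping costs are nonnegative and action 2 costs at most 1, so stopping at once is optimal. Action 1 is optimal after a zero, and action 2 after a one. This generates $p_1$.

In environment 2, it is optimal to stop with action 2 as soon as a one appears. It remains to choose the number $i\ge1$ of consecutive zeros after which to stop; randomized strategies are mixtures of these choices. With the best terminal action, twice the expected cost is

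$$
F(i)=\sum_{l=1}^{i-1}(1+2^{-l})+L2^{-i}-\max\{0,\ 1-2^{j-i}\}.
$$

Since $L=2^j+2$,

$$
F(i+1)-F(i)=\begin{cases}1-2^{j-i-1}\le0,& i<j,\\ 1-2^{j-i}\ge0,& i\ge j.\end{cases}
$$

So $i=j$ is optimal, and action 1 is an optimal terminal action there. This generates $p_2$.

*Conclusion.* The data and costs are rational functions of $\beta$. By the Tarski–Seidenberg theorem, projections of semialgebraic sets are semialgebraic (Bochnak, Coste and Roy, 1998). A finite polynomial test would therefore accept a set of values of $\beta$ that is a finite union of points and intervals. The set $\{2^{-j}:j\ge1\}$ is not of this form. ∎
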